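# Minimal depth and optimal approximation rates of measure-preserving neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Jin and Tang proved that compositions of additive coupling layers, as used in NICE and RevNets, approximate in $L^p$ every bounded injective measure-preserving map on a compact subset of $\mathbb R^D$, $D\ge2$. Their theorem bounds neither the number of layers nor the number of weights. This paper gives sharp bounds for both. For every splitting of the coordinates, four layers approximate everything that any number of layers can approximate, and this class of maps is identified. Three layers already fail for a quadratic polynomial map. For measure-preserving embeddings of the cube with smoothness $r\ge1$, four layers with $W$ ReLU weights have worst-case error of exact order $W^{-2r/D}$. No ReLU network of that size, invertible or not, achieves a better order.

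**Keywords:** measure-preserving, coupling layers, minimal depth, approximation rates

## 1. Introduction

The approximation power of unconstrained neural networks is well understood. They are dense in the continuous functions (Cybenko, 1989). Deep ReLU networks with $W$ weights approximate functions of $D$ variables and smoothness $r$ at the optimal rate $W^{-2r/D}$ (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020). Many applications, however, need a network that is exactly invertible, and these results do not apply to such networks.

Invertible networks are commonly built from coupling layers. Teshima et al. (2020) prove that affine coupling layers, together with invertible linear layers, approximate diffeomorphisms. Koehler et al. (2021) show that three affine coupling layers suffice to approximate distributions in Wasserstein distance. Their construction contracts volume strongly, which the additive layers of NICE (Dinh et al., 2015) and RevNets (Gomez et al., 2017) cannot do.

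For additive layers the basic result is due to Zhu et al. (2022a). Building on Brenier and Gangbo (2003), they approximate every bounded injective measure-preserving map in $L^p$. Stronger norms are available for smooth volume-preserving targets, using Hénon-like maps (Turaev, 2015) or VPNets (Zhu et al., 2022b). These theorems do not bound the number of layers. Geshkovski and Ruiz-Balet (2026) realize measure-preserving maps by successive swaps of small cubes. That construction uses, at best, on the order of $\varepsilon^{-D}$ consecutive flows for error $\varepsilon$.

This paper studies the same architecture as Zhu et al. (2022a), generated by
$$
(x,y)\mapsto(x+f(y),\,y),\qquad (x,y)\mapsto(x,\,y+f(x)),\tag{1}
$$
with one fixed splitting and no added coordinates. We strengthen their theorem in three ways.

- Four layers are sufficient, and three are not.
- Injectivity and boundedness are replaced by a necessary and sufficient condition.
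- On smooth targets, four layers attain the optimal rate of unconstrained ReLU networks, with no logarithmic loss.

To our knowledge, neither the minimal depth nor the optimal rate has appeared in the literature.

Section 2 fixes notation and Section 3 states the results. Section 4 discusses the construction, its antecedents and its limits. Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations and definitions

- We fix $m,n\ge1$ and $D=m+n$, and write $z=(x,y)\in\mathbb R^m\times\mathbb R^n$ and $I=[0,1]^D$.
- $\mathcal H$ is Lebesgue measure, $|\cdot|$ is the maximum norm, and $J_\psi$ is the Jacobian matrix. We put $\|F\|_{L^p(U)}=(\int_U|F|^p)^{1/p}$.
- A Borel injection $\psi$ is *measure-preserving* if $\mathcal H[\psi(A)]=\mathcal H[A]$ for all Borel subsets $A$ of its domain.
- For $r\ge1$ and $k=\lceil r\rceil$, the norm $\|\psi\|_r$ is the largest of the suprema on $I$ of the partial derivatives of order at most $k-1$ and the $(r-k+1)$-Hölder constants of those of order $k-1$.
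- The *$t$-cube* with *index* $a\in\mathbb Z^d$ is $t(a+[0,1)^d)$. For $0<\gamma<1/2$, its *$\gamma$-core* is $t(a+[\gamma,1-\gamma]^d)$.
- A *power of two* may have a negative exponent.

**Definition 1.** For compact $U\subset\mathbb R^D$, let
$$
\mathcal S_p(U)=\{\psi\in L^p(U;\mathbb R^D):\ \mathcal H[\psi^{-1}(B)]\le\mathcal H[B]\ \text{ for all Borel }B\}.
$$

**Definition 2.** For $r\ge1$ and $M\ge2$, let $\mathcal E^r_M$ be the set of measure-preserving maps $\psi:I\to\mathbb R^D$ such that $\|\psi\|_r\le M$ and $|\psi(z)-\psi(z')|\ge|z-z'|/M$ for all $z,z'\in I$.

By compactness, every injective $C^1$ map on $I$ with $|\det J_\psi|=1$ and $\|\psi\|_r<\infty$ belongs to $\mathcal E^r_M$ for some $M$.

**Definition 3.** A *lattice map* of mesh $\delta$ is an injection, defined on a finite union of $\delta$-cubes in $\mathbb R^D$, that translates each of them onto a $\delta$-cube. We use the same letter for the induced map of indices.

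### 2.2. Measure-preserving neural networks

We call the two maps in (1) *upper* and *lower* modules, respectively. For Borel $f$ they are bijections, and they preserve measure by Fubini's theorem. The functions $f$ are taken from two *control families*, one for each type. Let $\Psi_N$ be the set of compositions of at most $N$ modules, and let $\Psi=\bigcup_N\Psi_N$.

A *ReLU network* is a directed acyclic graph. Each hidden unit applies $\sigma(t)=\max(t,0)$ to an affine function of its predecessors, and each output unit is affine. The *size* is the number of edges plus the number of units. The *depth* is the length of a longest path.

Let $\mathcal R(W,L)$ be the set of maps $\mathbb R^D\to\mathbb R^D$ computed with size at most $W$ and depth at most $L$. Let $\Psi_4(W,L)$ be the set of compositions of four modules whose functions $f$ are ReLU networks of size at most $W$ and depth at most $L$.

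Since $t=\sigma(t)-\sigma(-t)$, we have $\Psi_4(W,L)\subset\mathcal R(CW,CL)$ with $C=C(D)$. Likewise, a composition of any number of ReLU modules of total size $W$ lies in $\mathcal R(CW,CW)$.

## 3. Main results

The first theorem needs only the following condition.

**Assumption 1.** Each control family consists of Borel functions, and approximates every continuous function uniformly on compact sets.

**Theorem 1.** *Let $U\subset\mathbb R^D$ be compact with $\mathcal H[U]>0$, let $1\le p<\infty$, and let Assumption 1 hold. Take closures in $L^p(U)$.*

*(i) We have $\overline{\Psi_4}=\overline{\Psi}=\mathcal S_p(U)$.*

*(ii) Let $\psi_*$ act by*
$$
(x_1,y_1)\mapsto\Big(2\big(x_1+(x_1-y_1)^2\big),\ \tfrac12\big(y_1+(x_1-y_1)^2\big)\Big)
$$
*and fix the other coordinates. Then $\psi_*$ is a diffeomorphism of $\mathbb R^D$ with $\det J_{\psi_*}=1$, and $\psi_*\notin\overline{\Psi_3}$.*

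Bounded injective measure-preserving maps belong to $\mathcal S_p(U)$, so part (i) contains the main theorem of Zhu et al. (2022a). Four modules make up two RevNet blocks.

Part (i) also gives the best possible error for an arbitrary target, a question raised in Section 4.2 of that paper. Let $\mathcal W_p$ be the Wasserstein distance, with cost $|u-v|^p$, between measures of equal mass.

**Corollary 1.** *In the setting of Theorem 1, every $F\in L^p(U;\mathbb R^D)$ satisfies*
$$
\inf_{\phi\in\Psi_4}\|F-\phi\|_{L^p(U)}=\inf\big\{\mathcal W_p(F_\#(\mathcal H|_U),\nu):\ \nu\le\mathcal H,\ \nu(\mathbb R^D)=\mathcal H[U]\big\}.
$$

We now turn to rates. For a set $\mathcal A$ of maps, put
$$
\operatorname{err}(\mathcal A)=\sup_{\psi\in\mathcal E^r_M}\ \inf_{\phi\in\mathcal A}\|\psi-\phi\|_{L^p(I)}.
$$

**Theorem 2.** *Let $r\ge1$ and $M\ge2$. There are $c,C,\kappa>0$, depending only on $D,r,M$, such that the following holds for all $p\in[1,\infty)$, $W\ge2$ and $1\le L\le W$.*

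*(i) If $L\ge C(\log W)^\kappa$, then $\operatorname{err}(\Psi_4(W,L))\le C\,(WL)^{-r/D}$.*

*(ii) $\operatorname{err}(\mathcal R(W,L))\ge c\,\big(\min\{W^2,\,WL\log W\}\big)^{-r/D}$.*

Taking $L=W$ and using the inclusions of Section 2.2 gives the exact order.

**Corollary 2.** *As $W\to\infty$,*
$$
\operatorname{err}(\Psi_4(W,W))\asymp\operatorname{err}(\mathcal R(W,W))\asymp W^{-2r/D}.
$$

If $M$ is large enough that $\psi_*\in\mathcal E^r_M$, the error of three modules does not tend to zero. With four modules it has the best possible order. That order cannot be improved by adding modules or by giving up invertibility.

## 4. Discussions

### 4.1. The construction and its antecedents

Four modules can realize any lattice map. The first gives every cube its own row, and the last, read backwards, gives every image cube its own column. The middle two can then move each cube separately.

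Spreading a set by shears in order to rearrange it is familiar from the set-theoretic work of Abért and Keleti (2002) and Komjáth (2002). Koehler et al. (2021) also encode one block of coordinates in the other. Approximation by permutations of cubes is classical (Lax, 1971; Brenier and Gangbo, 2003), and Corollary 1 is in the spirit of Brenier (1991).

The main difficulty is the rate. A lattice map with error $\varepsilon$ moves on the order of $\varepsilon^{-D}$ cubes or more, while the optimal rate allows only $O(\varepsilon^{-D/r})$ stored bits. A piecewise polynomial fits this budget, but rounding its values does not give an injection. Lemma 5 constructs an exact injection within the budget, such that both it and its inverse are cheap to evaluate.

That lemma corrects a volume defect by a flux, an idea of Moser (1965). It then turns the flux into a matching, as in Marks and Unger (2017). We also use the difference coding of Kolmogorov and Tikhomirov (1959) and the bit extraction of Bartlett et al. (1998). These two were combined for unconstrained networks by Yarotsky (2018) and Yarotsky and Zhevnerchuk (2020). The proof of Theorem 2(ii) adapts the usual VC argument, whose $L^p$ versions appear in Achour et al. (2022) and Siegel (2023).

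### 4.2. Scope of the approximation theory

The theorems concern approximation error only, and say nothing about training. The hidden states in our construction may be as large as a power of $1/\varepsilon$. As in the unconstrained theory, the rate $W^{-2r/D}$ uses deep subnetworks with high-precision weights. Subnetworks of polylogarithmic depth give the rate $W^{-r/D}$, which is optimal for that depth up to logarithms. Theorem 1(ii) assumes that the splitting is the same in all layers.

## 5. Proofs

### 5.1. Properties of measure-preserving neural networks

Let $\chi$ be a lattice map of mesh $\delta$ with domain $\Omega$. Choose an integer $R\ge1$ such that all indices of its domain and image lie in $\{-R,\dots,R\}^D$. Write $\chi(i,j)=(i',j')$, with $i,i'\in\mathbb Z^m$ and $j,j'\in\mathbb Z^n$. Put
$$
\alpha(i)=\sum_{d=1}^m i_d(2R+1)^d\,e_1\in\mathbb Z^n,\qquad
\beta(j)=\sum_{d=1}^n j_d(2R+1)^d\,e_1\in\mathbb Z^m .
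$$
Expansions in base $2R+1$ with digits in $\{-R,\dots,R\}$ are unique. Hence $j+\alpha(i)$ determines $(i,j)$. Similarly $i'+\beta(j')$ determines $(i',j')$, and therefore $(i,j)$. So the following rules define functions on finite sets:
$$
\begin{aligned}
g_1(i)&=\alpha(i), & g_2(j+\alpha(i))&=i'+\beta(j')-i,\\
g_3(i'+\beta(j'))&=j'-j-\alpha(i), & g_4(j')&=-\beta(j').
\end{aligned}\tag{2}
$$
Let $\Lambda=\delta\max_\nu\max|g_\nu|$.

**Lemma 1.** *Let $f_1,\dots,f_4$ be Borel functions bounded by $\Lambda$. Suppose that $f_\nu=\delta g_\nu(a)$ on the $\gamma$-core of the $\delta$-cube with index $a$, whenever $g_\nu(a)$ is defined. Let $\phi$ apply in turn a lower, an upper, a lower and an upper module with these functions. Then*
$$
\|\phi-\chi\|_{L^p(\Omega)}\le4\Lambda\,(2D\gamma\,\mathcal H[\Omega])^{1/p}.
$$

*Proof.* The modules translate the core with index $(i,j)$ through the cores with indices
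$$
(i,\,j+\alpha(i)),\quad(i'+\beta(j'),\,j+\alpha(i)),\quad(i'+\beta(j'),\,j'),\quad(i',j').
$$
Thus $\phi=\chi$ on the cores. The rest of $\Omega$ has measure at most $2D\gamma\mathcal H[\Omega]$. Both maps change each coordinate by at most $2\Lambda$, which gives the bound. ∎

Three modules, in contrast, obey an identity that does not involve their control functions.

**Lemma 2.** *Let $\phi$ be a composition of a lower, an upper and a lower module, and let $w\in\{0\}\times\mathbb R^n$. If $\phi(z')=\phi(z)+w$, then the $x$-component of $\phi-\mathrm{id}$ has the same value at $z'$ and at $z+w$. The same holds with the roles of $x$ and $y$ exchanged.*

*Proof.* Write $\bar y=y+f_1(x)$, $\hat x=x+f_2(\bar y)$ and $\hat y=\bar y+f_3(\hat x)$. Adding $w$ to the input increases $\bar y$ by the $y$-component of $w$. Since $\bar y=\hat y-f_3(\hat x)$, adding $w$ to the output has the same effect. So $z'$ and $z+w$ have the same $\bar y$, and hence the same $\hat x-x=f_2(\bar y)$. ∎

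We next record three standard constructions for the control functions.

**Lemma 3.** *ReLU networks perform the following tasks exactly.*

*(a) Given $w\in[0,2^B)$ with fractional part at least $\gamma>0$, output the binary digits of $\lfloor w\rfloor$. The size is $O(B)$, independently of $\gamma$.*

*(b) Given $B$ bits, output the result of a fixed polynomial-time algorithm. The size is $B^{O(1)}$.*

*(c) Let a table have $N$ entries of $b$ bits, arranged in pages of $t$ entries. Given a page number and a position in the page, output that entry. The size is $O(N/t+tb)$ and the depth is $O(tb)$.*

*Proof.* (a) The leading digit is
$$
\gamma^{-1}\big(\sigma(w-2^{B-1})-\sigma(w-2^{B-1}-\gamma)\big).
$$
Subtract $2^{B-1}$ times this digit from $w$, and repeat. The remainders are nonnegative, so each can be held in one ReLU unit.

(b) Polynomial-time algorithms have Boolean circuits of polynomial size (Arora and Barak, 2009, Chapter 6). A NAND gate is computed by $\sigma(1-\sigma(u+v-1))$.

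(c) Read each page as an integer with $tb$ binary digits. A piecewise linear function with $O(N/t+1)$ pieces, which needs one hidden layer, sends the page number to this integer plus $1/2$. By (a) we obtain all bits $b_{o,i}$ of the page, where $o$ is the position of the entry and $1\le i\le b$. The $i$-th bit at position $o_*$ is $\sum_o\sigma(b_{o,i}-|o-o_*|)$. ∎

### 5.2. Approximation results for lattice maps

**Lemma 4.** *Every $\psi\in\mathcal S_p(U)$ is a limit in $L^p(U)$ of lattice maps whose domains contain $U$.*

*Proof.* Fix an integer $R$ with $U\subset[-R,R)^D$ and a power of two $t\le1$. Let $B_1,B_2,\dots$ be the $t$-cubes. We have $\mathcal H[\psi^{-1}(B_i)]\le t^D$. By inner regularity, there are finitely many compact sets $K_i\subset\psi^{-1}(B_i)$ with $\mathcal H[K_i]<t^D$ whose union $K$ satisfies
$$
\int_{U\setminus K}(R+|\psi|)^p\le t^p .
$$
For a power of two $\delta\le t$, let $K_i^\delta$ be the union of the $\delta$-cubes meeting $K_i$. By compactness, $\mathcal H[K_i^\delta\setminus K_i]\to0$ as $\delta\to0$. For small $\delta$, the sets $K_i^\delta$ are therefore disjoint and have measure at most $t^D$.

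Send the cubes of $K_i^\delta$ injectively to $\delta$-cubes in $B_i$. Send the remaining cubes that meet $U$ injectively to unused cubes in $[-R,R)^D$. There are enough of these, because all source cubes lie in $[-R,R)^D$.

Let $R'$ bound $|z|$ on the finitely many $B_i$ used. The resulting lattice map satisfies
$$
\int_U|\chi-\psi|^p\le t^p\mathcal H[U]+t^p+\sum_i\int_{U\cap(K_i^\delta\setminus K_i)}(R'+|\psi|)^p .
$$
Let $\delta\to0$, and then $t\to0$. ∎

The next lemma is the central step. From now on, implied constants depend only on $D,r,M$. For a small power of two $h$, let $\ell$ be the power of two with $\log_2(1/h)\le\ell<2\log_2(1/h)$. We call the $\ell h$-cubes *blocks*.

**Lemma 5.** *There is $h_0=h_0(D,r,M)>0$ such that the following holds for every $\psi\in\mathcal E^r_M$ and every power of two $h\le h_0$.*

*(a) There is a lattice map $\chi$ on $[0,1)^D$, whose mesh is a power of two $\delta\in[h^{2r},h]$, with $\sup|\chi-\psi|=O(h^r)$.*

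*(b) There are two tables, indexed by the blocks meeting $[-M-1,M+1]^D$, with entries of $O(\ell^D)$ bits, that allow $\chi$ and $\chi^{-1}$ to be evaluated on indices in $\ell^{O(1)}$ bit operations. Each evaluation reads only the entry, in the first or second table respectively, of the block containing the given cube.*

*The algorithms in (b) receive $h$ and $\delta$ as further inputs and do not depend on $\psi$.*

*Proof for $r=1$.* Take $\delta=h$. We use the matching argument of Lax (1971). The image of any $j$ cubes has measure $jh^D$, so it meets at least $j$ cubes. By Hall's theorem there is a lattice map with $\chi(A)\cap\psi(A)\neq\emptyset$ for every $h$-cube $A\subset I$. Then $|\chi-\psi|\le(M+1)h$.

Adjacent cubes have image indices that differ by $O(1)$. So the position of a source block and all values of $\chi$ on it fit into a record of $O(\ell^D)$ bits. The first table holds these records. For a target block, the second table holds the records of all source blocks that send a cube into it. There are $O(1)$ of them, by the lower Lipschitz bound. The inverse is found by searching these records.

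*Proof for $r>1$.* Let $\varepsilon$ be the power of two in $[h^r,2h^r)$, and put
$$
\eta=K\varepsilon,\qquad\delta=\eta^2,\qquad S=(\eta/\delta)^D=\eta^{-D}.
$$
Here $K\ge1$ is a power of two, to be fixed in Step 4. We take $h$ so small that $\eta\le\min\{h,h^{r-1}\}$. The constants in Steps 1–3 are then independent of $K$.

We call $h$-cubes *patches*, $\eta$-cubes *boxes*, and $\delta$-cubes *cells*. Each box contains $S$ cells. If a function $G$ is defined on the faces of a grid, and $E_i^-,E_i^+$ are the lower and upper faces of a cube $Q$ in direction $i$, we write
$$
\operatorname{div}G(Q)=\sum_{i=1}^D\big(G(E_i^+)-G(E_i^-)\big).
$$

**Step 1. An embedding close to $\psi$.** Let $k=\lceil r\rceil\ge2$. At the nodes $I\cap\frac h{k-1}\mathbb Z^D$, put $v=\varepsilon\lfloor\psi/\varepsilon\rfloor$, componentwise. On each closed patch, let $P$ be the polynomial of degree at most $k-1$ in each variable that interpolates $v$. These polynomials agree on common faces.

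Let $T$ be the Taylor polynomial of $\psi$ of degree $k-1$ at a point of the patch. The nodal values of $P-T$ are $O(h^r)$. By scaling, $P-T=O(h^r)$ on the patch, and its gradient is $O(h^{r-1})$. Taylor's theorem then gives the same two bounds for $P-\psi$.

Split each box into the $D!$ simplices given by the orderings of its local coordinates. Let $\tilde\psi$ be the continuous piecewise affine map that agrees with $P$ at the vertices. On each simplex, $\partial_i\tilde\psi$ is the average of $\partial_iP$ along an edge. Moreover, $J_\psi$ varies by $O(\eta^{\min(r-1,1)})=O(h^{r-1})$ on a box. Consequently
$$
|\tilde\psi-\psi|=O(h^r),\qquad|J_{\tilde\psi}-J_\psi|=O(h^{r-1}).\tag{3}
$$
Since $I$ is convex, for small $h$ the map $\tilde\psi$ is $O(1)$-Lipschitz and satisfies
$$
|\tilde\psi(z)-\tilde\psi(z')|\ge|z-z'|/(2M).\tag{4}
$$
The determinant of $J_\psi$ is a constant $s\in\{1,-1\}$. By (3) and (4), for Borel $A\subset I$,
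$$
\mu(A):=\mathcal H[\tilde\psi(A)]=s\int_A\det J_{\tilde\psi}=(1+O(h^{r-1}))\,\mathcal H[A].\tag{5}
$$

**Step 2. A flux between patches.** Let $\psi_t=\psi+t(\tilde\psi-\psi)$. For a face $E$ of a patch, orthogonal to $e_i$, define
$$
G^*(E)=s\int_0^1\!\!\int_E\det\big(\partial_1\psi_t,\dots,\partial_{i-1}\psi_t,\ \tilde\psi-\psi,\ \partial_{i+1}\psi_t,\dots,\partial_D\psi_t\big).
$$
For each simplex $\Delta$ of a patch $Q$, the map $(t,z)\mapsto\psi_t(z)$ is $C^1$ on $[0,1]\times\Delta$. The volume form is closed, so by Stokes' theorem its pullback has integral zero over the boundary of this prism. Sum over $\Delta$. The interior faces cancel, and we obtain
$$
\operatorname{div}G^*(Q)=\mu(Q)-h^D .
$$
By (3), $|G^*|\le C_0\varepsilon h^{D-1}$ for an integer constant $C_0$.

Storing all values of $G^*$ accurately would cost a logarithmic factor, so we store only those on the boundaries of blocks. On such a face, let $G$ be $G^*$ rounded towards zero to a multiple of $\delta^D$. Inside each block, determine the other values of $G$ by solving
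$$
|G(E)|\le C_0\varepsilon h^{D-1},\qquad|\operatorname{div}G(Q)-\mu(Q)+h^D|\le2D\delta^D\tag{6}
$$
for all faces $E$ and patches $Q$ of that block.

This is a system of $O(\ell^D)$ linear inequalities with rational coefficients. It is feasible, because the interior values of $G^*$ solve it. We take the solution returned by a fixed deterministic polynomial-time algorithm for linear programming (Khachiyan, 1979). Neighbouring blocks use the same boundary values, so $G$ is well defined.

**Step 3. A flux between boxes.** Fix a patch $Q$ and put $q=h/\eta$. Label its boxes $A_a$, with $a\in\{0,\dots,q-1\}^D$, and let
$$
\rho(a)=\mu(A_a)-\eta^D.
$$
By (5), $\rho=O(h^{r-1}\eta^D)$. Also, $\rho$ is a polynomial in $a$ of bounded degree. Indeed, (5) expresses $\mu(A_a)$ as a fixed linear combination of determinants, whose entries are differences of values of $P$ at the vertices of $A_a$.

Let $\rho_i$ be the average of $\rho$ over $a_1,\dots,a_i$. Thus $\rho_0=\rho$ and $\rho_D=q^{-D}(\mu(Q)-h^D)$. A box face $e$ orthogonal to $e_i$ is specified by a position $t\in\{0,\dots,q\}$ and the indices $a_j$, $j\ne i$. Put
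$$
F(e)=q^{1-D}\Big(\big(1-\tfrac tq\big)G(E_i^-)+\tfrac tq\,G(E_i^+)\Big)+\sum_{a_i=0}^{t-1}(\rho_{i-1}-\rho_i)(a).\tag{7}
$$
The sum vanishes for $t=0$ and $t=q$, so adjacent patches give the same value on common faces. Telescoping gives
$$
\operatorname{div}F(A_a)=q^{-D}\operatorname{div}G(Q)+\rho(a)-\rho_D.
$$
By (6) and the bound on $\rho$, there is an integer constant $C_1$ such that, for all faces and all boxes $A$,
$$
|F|\le C_1\varepsilon\eta^{D-1},\qquad|\operatorname{div}F(A)-\mu(A)+\eta^D|\le2D\delta^D.\tag{8}
$$

**Step 4. The injection.** Fix $K\ge8DC_1$. For a box face $e$ in the hyperplane $z_i=u$, let
$$
F_0(e)=C_1\varepsilon\eta^{D-1}(2u-1).
$$
Then $\operatorname{div}F_0=2DC_1\varepsilon\eta^D\le\eta^{D+1}/4$. By (8), $F+F_0$ is nonnegative when $u=1$ and nonpositive when $u=0$. Replacing its values on $\partial I$ by zero therefore does not increase its divergence.

Define $\bar F=\lfloor\delta^{-D}(F+F_0)\rfloor$ on interior faces and $\bar F=0$ on $\partial I$. For small $h$, (8) gives
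$$
|\bar F|\le\frac S{4D}+1\le\frac S{2D},\qquad
S+\operatorname{div}\bar F(A)\le\delta^{-D}\mu(A)+\frac{\eta S}4+3D.\tag{9}
$$

Across each interior face $e$, pass $|\bar F(e)|$ cells from one box to the other. They go in the negative coordinate direction if $\bar F(e)>0$, and in the positive direction otherwise. Let $X(A,A')$ be the number passed from $A$ to $A'$, and let $X(A,A)$ be the number kept. By (9), all these integers are nonnegative, and
$$
\sum_{A'}X(A,A')=S,\qquad\sum_{A'}X(A',A)=S+\operatorname{div}\bar F(A).
$$

A slight dilation now creates room for the excess in (9). Let $\hat\psi=(1+\eta)\tilde\psi$. For boxes $A\subset I$ and $B\subset\mathbb R^D$, put
$$
Y(A,B)=\big\lfloor\delta^{-D}\,\mathcal H[\hat\psi(A)\cap B]\big\rfloor .
$$
Since $\hat\psi$ is injective, $\sum_AY(A,B)\le S$. Since it is bi-Lipschitz, each row and each column of $Y$ has $O(1)$ nonzero entries, and each $\hat\psi(A)$ meets $O(1)$ boxes. By (5), $D\mu(A)\ge\eta^D$ for small $h$. Hence
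$$
\sum_BY(A,B)\ge\delta^{-D}(1+\eta)^D\mu(A)-O(1)\ge\delta^{-D}\mu(A)+\eta S-O(1).
$$
As $\eta S=\eta^{1-D}\to\infty$, comparison with (9) shows that, for small $h$,
$$
\sum_{A'}X(A',A)\le\sum_BY(A,B)\quad\text{for every box }A\subset I.\tag{10}
$$

Order the boxes lexicographically. A finitely supported matrix $Z$ of nonnegative integers defines the map
$$
T_Z:\Big(A,\ t+\sum_{B'<B}Z(A,B')\Big)\longmapsto\Big(B,\ t+\sum_{A'<A}Z(A',B)\Big),\qquad0\le t<Z(A,B).
$$
Its domain consists of the pairs $(A,j)$ with $j\ge0$ less than the sum of row $A$. It is a bijection onto the pairs $(B,j)$ with $j\ge0$ less than the sum of column $B$. Its inverse is $T_{Z^\top}$.

Identify a cell with the pair formed by its box and its lexicographic rank in that box, which lies in $\{0,\dots,S-1\}$. By (10), the composition
$$
\chi=T_Y\circ T_X
$$
is defined on every cell of $[0,1)^D$. It is injective, and its values are cells because the column sums of $Y$ are at most $S$.

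A cell of $A$ is sent into a box meeting $\hat\psi(A')$, where $A'$ equals or adjoins $A$. Therefore $|\chi-\psi|=O(\eta)=O(h^r)$. This proves (a). For small $h$, the image lies in $[-M-1,M+1]^D$.

**Step 5. Storage.** The *record* of a block in $I$ consists of its position, the values of $v$ at the nodes of its closure, and the values of $G$ on its boundary.

The position takes $O(\ell)$ bits. There are $O(\ell^{D-1})$ boundary values of $G$, each of $O(\ell)$ bits. The nodes lie on $O(\ell^{D-1})$ lines parallel to $e_1$, with $O(\ell)$ nodes on each. Along such a line the $k$-th differences of $\psi$ are $O(h^r)$, so those of $v/\varepsilon$ are bounded integer vectors. We store the first $k$ values and all $k$-th differences, using $O(\ell)$ bits per line. A record thus has $O(\ell^D)$ bits.

For a source block, the first table holds its record and those of all blocks touching it. For a target block $\mathcal B$, the second table holds the records of all blocks meeting $\hat\psi^{-1}(\mathcal B)$ and of all blocks touching these. By (4), $\hat\psi^{-1}(\mathcal B)$ has diameter at most $2M\ell h$. So every entry contains $O(1)$ records.

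**Step 6. Evaluation.** Given the record of a block, each of the following is computed exactly, in rational arithmetic, in $\ell^{O(1)}$ bit operations.

- The polynomials $P$ and $\rho$ of its patches come from interpolation and determinants of bounded size.
- The numbers $\mu(Q)$, the averages $\rho_i$ and the sums in (7) are sums of polynomials of bounded degree over integer intervals. They are given by the closed formulas for power sums.
- The values of $G$ come from solving (6). Any specified value of $\bar F$ follows from them.
- Any specified $Y(A,B)$ comes from the volumes of $D!$ rational polytopes, each the intersection of a simplex and a box in fixed dimension.

Evaluating $\chi$ on a cell requires $O(1)$ entries of $X$ and $Y$. All source boxes involved lie within distance $O(\eta)$ of that cell. Since $\eta/h\to0$, the entry of the first table suffices for small $h$.

To evaluate $\chi^{-1}$ on a cell of a box $B$, we first locate the boxes meeting $\hat\psi^{-1}(B)$. Let $C_2$ be an integer Lipschitz constant for $\hat\psi$, depending only on $D,r,M$. Start with the blocks listed in the entry of the second table, and halve their sides repeatedly until the side is $\eta$. At side $t$, discard a cube if $\hat\psi$ sends its lowest corner farther than $(C_2+1)t$ from the lowest corner of $B$.

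No cube meeting $\hat\psi^{-1}(B)$ is discarded. By (4), only $O(1)$ cubes survive each of the $O(\ell)$ rounds. We can therefore compute column $B$ of $Y$, apply $T_{Y^\top}$, and then apply $T_{X^\top}$. All source boxes involved lie within $O(\eta)$ of $\hat\psi^{-1}(B)$, so their records are available. This proves (b). ∎

### 5.3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1(i).* Suppose that $\phi_j\in\Psi$ and $\phi_j\to\psi$ in $L^p(U)$. For continuous, compactly supported $g\ge0$,
$$
\int_Ug\circ\psi=\lim_j\int_Ug\circ\phi_j\le\int_{\mathbb R^D}g .
$$
Hence $\psi_\#(\mathcal H|_U)\le\mathcal H$, and so $\overline\Psi\subset\mathcal S_p(U)$.

By Lemma 4, it remains to show that every lattice map $\chi$ whose domain contains $U$ lies in $\overline{\Psi_4}$. The cores in Lemma 1 are finitely many disjoint compact sets. So for each $\gamma$, Tietze's theorem gives continuous functions $f_\nu$ satisfying its hypotheses. The resulting compositions tend to $\chi$ as $\gamma\to0$.

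For fixed $\gamma$, the successive images of $U$ under the four modules are compact. Approximate each $f_\nu$ by members of its control family, uniformly on a compact neighbourhood of the relevant projection of these images. The $f_\nu$ are uniformly continuous there. By induction on the four modules, the compositions converge uniformly on $U$. ∎

*Proof of Theorem 1(ii).* Denote the output of $\psi_*$ by $(\hat x,\hat y)$, and put
$$
\xi=x_1-y_1=\hat x_1/2-2\hat y_1 .
$$
The inverse is given by $x_1=\hat x_1/2-\xi^2$ and $y_1=2\hat y_1-\xi^2$. The map is a shear along the diagonal followed by $\operatorname{diag}(2,1/2)$, so its Jacobian determinant is $1$.

Suppose that $\phi_j\in\Psi_3$ tends to $\psi_*$ in $L^p(U)$. Merge consecutive modules of the same type and insert identities where needed. After passing to a subsequence, either all $\phi_j$ have the order lower–upper–lower, or all have the order upper–lower–upper.

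Choose $t>0$ so that the closed $2t$-neighbourhoods of the compact sets $U$ and $\psi_*(U)$ have measure at most $\frac98\mathcal H[U]$. Let $w$ be $t$ times the unit vector of the $y_1$-axis in the first case, and of the $x_1$-axis in the second.

By Markov's inequality, for large $j$ there are Borel sets $U_j\subset U$ with $\mathcal H[U_j]\ge\frac78\mathcal H[U]$ on which $|\phi_j-\psi_*|\le t_j$, where $t_j\le t$ and $t_j\to0$. Inclusion–exclusion inside the two neighbourhoods shows that
$$
U_j\cap(U_j-w)\qquad\text{and}\qquad\phi_j^{-1}\big(\phi_j(U_j)\cap(\phi_j(U_j)-w)\big)
$$
each have measure at least $\frac58\mathcal H[U]$. Both lie in $U$, so they share a point $z_j$. Thus $z_j$ and $z_j+w$ lie in $U_j$, and some $z_j'\in U_j$ satisfies $\phi_j(z_j')=\phi_j(z_j)+w$.

Apply Lemma 2 and pass to convergent subsequences. We obtain points $z,z'$ with
$$
\psi_*(z')=\psi_*(z)+w,\qquad u(z')=u(z+w),\tag{11}
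$$
where $u=\hat x_1-x_1$ in the first case and $u=\hat y_1-y_1$ in the second.

In the first case, $u=x_1+2\xi^2=\hat x_1/2+\xi^2$. With $\xi$ evaluated at $z$, these two expressions give
$$
u(z+w)-u(z)=-4\xi t+2t^2,\qquad u(z')-u(z)=-4\xi t+4t^2 .
$$
In the second case, $u=(\xi^2-y_1)/2=\xi^2-\hat y_1$, and
$$
u(z+w)-u(z)=\xi t+t^2/2,\qquad u(z')-u(z)=\xi t+t^2/4 .
$$
Both cases contradict (11). ∎

*Proof of Corollary 1.* By Theorem 1, the left side is the distance from $F$ to $\mathcal S_p(U)$. Each $\psi\in\mathcal S_p(U)$ gives the admissible coupling $(F,\psi)_\#(\mathcal H|_U)$. This proves the inequality "$\ge$".

Conversely, let $\pi$ be a coupling of finite cost between $F_\#(\mathcal H|_U)$ and an admissible $\nu$. Let $B_1,B_2,\dots$ be the $t$-cubes. Split $F^{-1}(B_j)$ into Borel sets $A_{ji}$ of measure $\pi(B_j\times B_i)$. Then $\bigcup_jA_{ji}$ has measure $\nu(B_i)$. By the isomorphism theorem for nonatomic standard measure spaces, some Borel map from this set to $B_i$ pushes $\mathcal H$ forward to $\nu|_{B_i}$.

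Together these maps define $\psi$ with $\psi_\#(\mathcal H|_U)=\nu$. The law of $(F,\psi)$ gives each $B_j\times B_i$ the same mass as $\pi$ does. Hence
$$
\|F-\psi\|_{L^p(U)}\le\Big(\int|u-v|^p\,d\pi\Big)^{1/p}+2t\,\mathcal H[U]^{1/p}.
$$
In particular $\psi\in\mathcal S_p(U)$. Let $t\to0$. ∎

### 5.4. Proof of Theorem 2

The lower bound uses the following known estimate.

**Proposition 1.** *Fix the graph of a ReLU network with one output, size at most $W\ge2$ and depth at most $L$. As the weights vary, the sets on which the output is positive form a class of VC dimension $O(\min\{W^2,WL\log W\})$.*

*Proof.* See Goldberg and Jerrum (1995) for the first bound and Bartlett et al. (2019) for the second. ∎

*Proof of Theorem 2(i).* Take $\chi$ from Lemma 5 and form the functions (2) with $R=O(1/\delta)$. Their arguments and values have $O(\ell)$ bits. Each $g_\nu$ needs only integer arithmetic and at most one evaluation of $\chi$ or $\chi^{-1}$. We build $f_\nu$ in four stages.

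1. After a rescaling and an integer shift, Lemma 3(a) extracts the index of the input cube. The result is exact on $\gamma$-cores.
2. Lemma 3(b) computes the page and position of the required table entry.
3. Lemma 3(c) reads that entry, and Lemma 3(b) computes the bits of $g_\nu$.
4. An affine map forms $\delta g_\nu$, and two ReLU units per coordinate clip the result to $[-\Lambda,\Lambda]$.

The tables have $N=O((\ell h)^{-D})$ entries of $b=O(\ell^D)$ bits, so $Nb=O(h^{-D})$. Given $T\ge1$, use pages of $\lceil T/b\rceil$ entries. For some constants $C_3,\kappa\ge1$, each $f_\nu$ then has
$$
\text{size}\le C_3\big(h^{-D}/T+T+\ell^\kappa\big),\qquad\text{depth}\le C_3\big(T+\ell^\kappa\big).
$$
Neither these bounds nor $\Lambda$ depend on $\gamma$. Taking $\gamma$ small in Lemma 1 gives $\|\phi-\psi\|_{L^p(I)}=O(h^r)$, with a constant independent of $p$.

Choose $T=L/(3C_3)$, and let $h$ be the smallest power of two with $h^{-D}\le WL/(3C_3)^2$. Then $\ell=O(\log W)$. If $C$ is large, the hypothesis on $L$ ensures that $T\ge1$, $h\le h_0$ and $C_3\ell^\kappa\le L/3$. The size is then at most $W$, the depth is at most $L$, and $h^r=O((WL)^{-r/D})$. ∎

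*Proof of Theorem 2(ii).* There are $2^{O(W\log W)}$ network graphs of size at most $W$. By Proposition 1 and Sauer's lemma, there is a positive integer $V=O(\min\{W^2,WL\log W\})$ with the following property. For any $\theta$ and any $N\ge V$ points, the tests
$$
\phi(z)_1-z_1>\theta,\qquad\phi\in\mathcal R(W,L),\tag{12}
$$
produce at most $(2eN/V)^V$ patterns on these points. Choose $h$ with $1/h$ an integer such that $N=h^{-D}$ lies in $[100V,\,100\cdot2^DV]$.

Let $\zeta$ be smooth, compactly supported in $(0,1)^D$, and equal to $z_2$ on $[\frac14,\frac34]^D$. Let $\varphi_\tau$ be the flow of the divergence-free field $(\partial_2\zeta,-\partial_1\zeta,0,\dots,0)$. Put $\tau=c_0h^{r-1}$, where $0<c_0\le1/12$.

For $\omega\in\{0,1\}^N$, define $\psi_\omega$ on the $h$-cube with lowest corner $z^j$ by
$$
\psi_\omega(z^j+hu)=z^j+h\,\varphi_{\omega_j\tau}(u).
$$
This is a smooth measure-preserving diffeomorphism of $I$. For $i\le k=\lceil r\rceil$, the derivatives of order $i$ of $\psi_\omega-\mathrm{id}$ are $O(c_0h^{r-i})$. Use the bound of order $k$ for points at distance at most $h$, and that of order $k-1$ otherwise. This gives $\|\psi_\omega-\mathrm{id}\|_r=O(c_0)$. For a small constant $c_0$, all $\psi_\omega$ therefore belong to $\mathcal E^r_2\subset\mathcal E^r_M$.

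Put $\theta=c_0h^r/2$. On $z^j+h[\frac13,\frac23]^D$ we have $\psi_\omega(z)_1-z_1=2\theta\omega_j$. These middle cubes have total measure $3^{-D}$.

Suppose that every $\psi_\omega$ is within $3^{-D}\theta/8$ of some $\phi_\omega\in\mathcal R(W,L)$ in $L^1(I)$. The test (12) for $\phi_\omega$ then fails to return $\omega_j$ on at most one eighth of the union of the middle cubes. Average over $\omega$ and $u\in[\frac13,\frac23]^D$, and apply Markov's inequality. We find one $u$ such that, for at least half of all $\omega$, the test errs on at most $N/4$ of the points $z^j+hu$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. The tests thus produce at least $\frac12e^{N/8}$ patterns. Since $N\ge100V$, this exceeds $(2eN/V)^V$, a contradiction.

Hence some $\psi_\omega$ has distance at least $3^{-D}\theta/8\ge cV^{-r/D}$ from $\mathcal R(W,L)$ in $L^1(I)$, and so also in $L^p(I)$. ∎

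## 6. Summary

For additive coupling networks with a fixed splitting, four is the least number of layers that gives universal approximation of measure-preserving maps in $L^p$. Four layers have the same closure as arbitrarily many. On smooth measure-preserving embeddings they attain the optimal ReLU rate $W^{-2r/D}$.

Two questions are left open here. The first is whether four layers reach the rate $W^{-r/D}$ with subnetworks of bounded depth. The second is how many layers are needed when all hidden states must stay in a fixed bounded set.
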